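\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bern}{\mathrm{Bern}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{Secret-Key Agreement Using Binary Identifiers of Unknown Distribution
With Large Fuzzy Min-Entropy per Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Capacity regions for secret-key agreement with physical identifiers are usually
derived for a memoryless source of known distribution. We consider one scheme,
with a public random seed and vanishing error probability, that must tolerate
$n\tau$ bit errors and be secure for every $n$-bit identifier that an
eavesdropper can guess to within $n\tau$ errors with probability at most
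$e^{-nc}$. We assume that $c/\tau$ exceeds a large constant, which we do not
evaluate. For each noisy binary symmetric enrollment channel, with the constant
depending on that channel, we determine the capacity region of secret-key,
storage, and privacy-leakage rates exactly. For noiseless enrollment, with the
constant depending on $\varepsilon$, the key capacity is within a factor
$1\pm\varepsilon$ of $c^2/(c+h(\tau))$, where $h$ is the binary entropy
function. The lower estimate is attained in polynomial time. The standard
construction guarantees only $c-h(\tau)$, which may be negative. The main tool
is a strengthening of Mrs.\ Gerber's Lemma, in the same regime and for
sufficiently strong noise, in which the entropy rate is replaced by
$c+h(\tau)$.
\end{abstract}

\section{Introduction}
A physical or biometric identifier gives a slightly different bit string each
time it is read. At enrollment, an encoder derives a secret key and public
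helper data from one reading. At authentication, a decoder recovers the key from
the helper data and a second reading. The key should be long, and the helper
data should be short and disclose little about the identifier.

The optimal trade-off is well understood when the identifier is independent and
identically distributed (i.i.d.). A designer seldom knows that it is. This paper
studies the trade-off when the only assumption on the distribution is one that
every secure system needs: the eavesdropper (Eve) must be unlikely to guess a
reading that the decoder would accept.

\subsection{Related Work}
For i.i.d.\ identifiers, the trade-off between key rate and privacy leakage was
found in \cite{iw,lhp}. It was extended to noisy enrollment in \cite{gk}, and to
noisy enrollment with side information at Eve in \cite{gksc}. Yachongka, Yagi,
and Ochiai \cite{yyo} reduced the general region to one auxiliary random
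variable for less noisy authentication channels, and studied binary and Gaussian
sources. Rate-limited key generation from binary symmetric sources is treated in
\cite{cb}. Finite families of memoryless channels are considered in \cite{yc}.

Fuzzy extractors \cite{dors} dispense with the i.i.d.\ model. From min-entropy
rate $c$ and error rate $\tau$, the syndrome construction with a random
permutation yields key rate $c-h(\tau)$. Fuller, Reyzin, and Smith \cite{frs}
introduced fuzzy min-entropy, which measures the difficulty of an approximate
guess. They showed that it suffices when the distribution is known, and gave
families of distributions that no single scheme can secure; see also
\cite{fuller}. For binary strings, these impossibility results concern schemes
that never err, or that recover the identifier itself. Our scheme is of neither
kind. An obstruction that does allow decoding errors follows from Holenstein and
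Renner \cite{hr}, and we recall it in Section~\ref{sec:ex}. Constructions for
low-entropy sources in \cite{cfprs} assume further structure of the source, and
use computational assumptions or large alphabets.

Mrs.\ Gerber's Lemma \cite{wz} bounds the entropy of a noisy binary vector in
terms of the entropy of the vector. Samorodnitsky \cite{sam} strengthened it
using entropies of random subsets of coordinates, and Polyanskiy and Wu
\cite{pw} related this approach to the less noisy order \cite{km}. Our proof also
compares the noise with a less noisy channel. We choose that channel afresh at
each coordinate, so that its outputs form a lossy description of the source.

\subsection{Motivations}
The authors of \cite{yyo} seek computable regions as benchmarks for code design,
and they note that correlations within an identifier may be impossible to
remove. This raises the question of what an i.i.d.\ region guarantees for a real
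identifier. They also observe that enrollment noise protects privacy. We show
that such noise, natural or added, has a second effect. In the regime studied
here, it makes an i.i.d.\ source the worst case among all sources of the same
fuzzy min-entropy rate.

\subsection{Summary of Contributions}
Let $c$ be the fuzzy min-entropy rate at the tolerated error rate $\tau$. Our
converse holds for all parameters. The following results require $c/\tau$ to
exceed a constant that depends on the enrollment channel or on $\varepsilon$.
\begin{itemize}
\item For every noisy binary symmetric enrollment channel, we obtain the exact
capacity regions of the generated-secret (GS) and chosen-secret (CS) models
(Corollary~\ref{cor:noisy}). For arbitrary enrollment noise, including none, our
inner and outer bounds follow the same curve and differ only in where it ends
(Theorem~\ref{th:region}).
\item For noiseless enrollment, the key capacity is
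$(1\pm\varepsilon)c^2/(c+h(\tau))$, and the lower estimate is attained in
polynomial time (Corollary~\ref{cor:key}). Since $h(\tau)/\tau\to\infty$ as
$\tau\to0$, this covers sources with $c$ far below $h(\tau)$.
\item We prove Mrs.\ Gerber's Lemma with the entropy rate replaced by
$c+h(\tau)$, whenever the resulting bound on mutual information is at most
$(1-\varepsilon)c$ per symbol (Theorem~\ref{th:mgl}). The statement is false
when that bound exceeds $c$.
\end{itemize}

\subsection{Modeling Assumptions}
Eve is passive and computationally unbounded, and there is one enrollment. The
encoder may use private randomness. All parties share a public seed that is
independent of the identifier and is not charged to storage. The error pattern
may depend arbitrarily on the identifier, but not on the seed or the randomness
of enrollment.

\subsection{Notation and Organization}
Logarithms are natural. We write $x*y=x(1-y)+y(1-x)$ and $x^+=\max\{x,0\}$.
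Hamming distance is $d_H$, total variation distance is $\|\cdot\|$, and
BSC$(\gamma)$ is the binary symmetric channel with crossover probability
$\gamma$. Its mutual information for a $\Bern(q)$ input is
\begin{equation}
I_\gamma(q)=h(q*\gamma)-h(\gamma).
\end{equation}
Section~\ref{sec:model} defines the problem, Section~\ref{sec:main} states the
results, and Section~\ref{sec:ex} gives examples. Proofs are in the appendices.

\section{System Models and Problem Formulations}\label{sec:model}
\subsection{System Models}
Throughout, $0<\tau<1/2$ and $0<c<\log2-h(\tau)$. The upper limit is the fuzzy
min-entropy rate of a uniform string. For a distribution $P$ on $\{0,1\}^n$, put
\[
F(P)=\max_{v^n}P\{x^n:d_H(x^n,v^n)\le n\tau\}.
\]
Let $X^n$ be the identifier and let $Z$, with values in any finite set, be Eve's
side information. We call $(X^n,Z)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
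\E\,F(P_{X^n|Z})\le e^{-nc}.
\end{equation}

The encoder observes $\tilde X^n$, the output of a BSC$(p)$ with input $X^n$,
where $0\le p<1/2$. Let $\Omega$ be the seed. In the GS model, the encoder
produces helper data $J\in[1:M_J]$ and a key $S\in[1:M_S]$ from
$(\tilde X^n,\Omega)$. In the CS model, $S$ is uniform and independent of
$(X^n,\tilde X^n,Z,\Omega)$, and $J$ is produced from $(\tilde X^n,S,\Omega)$.
On reading $y^n$, the decoder outputs $g(y^n,J,\Omega)$.

\subsection{Problem Formulations for the GS and CS Models}
\begin{Definition}\label{def}
A triple $(R_S,R_J,R_L)\in\mathbb{R}_+^3$ is achievable if, for every $\delta>0$
and all large $n$, there is one scheme such that
\[
\log M_S\ge n(R_S-\delta),\qquad \log M_J\le n(R_J+\delta),
\]
such that for all $x^n,y^n$ with $d_H(x^n,y^n)\le n\tau$,
\begin{equation}\label{eq:rel}
\Pr\{g(y^n,J,\Omega)\ne S\mid X^n=x^n\}\le\delta,
\end{equation}
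and such that for every admissible $(X^n,Z)$,
\begin{align}
\|P_{SJ\Omega Z}-\mathrm{Unif}[1:M_S]\times P_{J\Omega Z}\|&\le\delta,
\label{eq:sec}\\
I(X^n;J|\Omega,Z)&\le n(R_L+\delta).\label{eq:priv}
\end{align}
The sets of achievable triples in the two models are the capacity regions
$\mathcal R_G$ and $\mathcal R_C$.
\end{Definition}
As in \cite{yc}, condition \eqref{eq:priv} excludes what Eve knows beforehand.
Our schemes make \eqref{eq:rel} and \eqref{eq:sec} exponentially small, so they
also satisfy $I(S;J,\Omega,Z)\to0$.

\section{Statement of Main Results}\label{sec:main}
Define $\theta\in(\tau,1/2)$ by
\begin{equation}
h(\theta)=c+h(\tau).
\end{equation}
For $0<u\le\infty$, let $\mathcal A_G(u)$ be the set of triples in
$\mathbb{R}_+^3$ that satisfy
\begin{align}
R_S&\le h(\beta*p*\theta)-h(\beta*p*\tau),\nonumber\\
R_J&\ge h(\beta*p*\tau)-h(\beta),\label{eq:region}\\
R_L&\ge h(\beta*p*\tau)-h(\beta*p)\nonumber
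\end{align}
for some $\beta\in[0,1/2]$ with $I_{\beta*p}(\theta)\le u$. Put
\[
\mathcal A_C(u)=\{(R_S,R_J+R_S,R_L):(R_S,R_J,R_L)\in\mathcal A_G(u)\}.
\]

\begin{Theorem}\label{th:region}
For all $\tau,c,p$, we have $\mathcal R_G\subseteq\mathcal A_G(c)$ and
$\mathcal R_C\subseteq\mathcal A_C(c)$. For every $\varepsilon\in(0,1)$ there is
a finite $A_\varepsilon$ such that, if $c\ge A_\varepsilon\tau$, then for all
$p$,
\[
\mathcal R_G\supseteq\mathcal A_G((1-\varepsilon)c),\qquad
\mathcal R_C\supseteq\mathcal A_C((1-\varepsilon)c).
\]
\end{Theorem}

The inequalities \eqref{eq:region} describe a uniform i.i.d.\ identifier that the
decoder reads through a BSC$(\tau)$ and Eve reads through a BSC$(\theta)$. The
cutoff $I_{\beta*p}(\theta)\le c$ says that the key rate and the least leakage
rate needed for it add up to at most $c$. Privacy leakage therefore limits the
key even when no privacy constraint is imposed.

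\begin{Corollary}[Noisy enrollment]\label{cor:noisy}
For every $p\in(0,1/2)$ there is a finite $A(p)$ such that, if $c\ge A(p)\tau$,
\[
\mathcal R_G=\mathcal A_G(\infty),\qquad\mathcal R_C=\mathcal A_C(\infty).
\]
\end{Corollary}

\begin{Corollary}[Noiseless enrollment]\label{cor:key}
Let $p=0$, and let $C_S$ be the supremum of achievable key rates in either model.
For every $\varepsilon\in(0,1)$ there is a finite $A'_\varepsilon$ such that, if
$c\ge A'_\varepsilon\tau$,
\begin{equation}
(1-\varepsilon)\frac{c^2}{c+h(\tau)}\le C_S\le
(1+\varepsilon)\frac{c^2}{c+h(\tau)}.
\end{equation}
If storage and privacy leakage are not constrained, every fixed rate below the
lower bound is achieved with polynomial-time encoding and decoding.
\end{Corollary}

Achievability rests on the following inequality.

\begin{Theorem}[Mrs.\ Gerber's Lemma for fuzzy min-entropy]\label{th:mgl}
For every $\varepsilon\in(0,1)$ there is a finite $A_\varepsilon$ with the
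following property. Suppose that $c\ge A_\varepsilon\tau$, $\gamma\in(0,1/2)$,
and $I_\gamma(\theta)\le(1-\varepsilon)c$. Let $U^n$ be the output of a
BSC$(\gamma)$ with input $X^n$. For every $\eta>0$ there is $\zeta>0$ such that,
for all large $n$ and all admissible $(X^n,Z)$,
\begin{equation}
\Pr\big\{P_{U^n|Z}(U^n|Z)>e^{-n(h(\theta*\gamma)-\eta)}\big\}\le e^{-\zeta n}.
\end{equation}
\end{Theorem}

\begin{Remark}
An admissible source may have entropy rate as low as $c$, so the classical lemma
\cite{wz} guarantees only the rate $h(h^{-1}(c)*\gamma)$.
Theorem~\ref{th:mgl} adds to $c$ the exponent $h(\tau)$ of the volume of an
error ball. Because $\theta>\tau$, the result exceeds the cost $h(\tau*\gamma)$
of error correction.
\end{Remark}

\section{Examples}\label{sec:ex}
Three sources show the role of each hypothesis.

\emph{Independent biased bits.} For $\theta'>\theta$, an i.i.d.\
$\Bern(\theta')$ string is admissible after an event of exponentially small
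probability is removed (Appendix~\ref{app:region}). Hence the exponent
$h(\theta*\gamma)$ in Theorem~\ref{th:mgl} cannot be increased.

\emph{Scattered points.} The uniform distribution on a list of $O(e^{nc})$
random strings can be admissible (Appendix~\ref{app:region}). For it,
$H(U^n)\le n(c+h(\gamma))+O(1)$. Hence the conclusion of Theorem~\ref{th:mgl}
fails whenever $I_\gamma(\theta)>c$.

\emph{Subcubes.} Let Eve see a uniform identifier through an erasure channel with
erasure probability slightly below $4\tau(1-\tau)$. Her channel is less noisy
than a BSC with crossover probability slightly below $\tau$, so no key can be
generated; see \cite{hr} and \cite[Theorem~3]{yyo}. For a typical number of
erasures and small $\tau$, the fuzzy min-entropy rate is close to
$4\tau(\log2-h(1/4))\approx0.52\tau$. Some lower bound on $c/\tau$ is therefore
necessary.

To see the size of the gain, fix $\kappa>0$, take $c=\kappa h(\tau)$ and $p=0$,
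and let $\tau\to0$. By Corollary~\ref{cor:key}, $C_S/c\to\kappa/(1+\kappa)$. The
standard construction guarantees the fraction $(1-1/\kappa)^+$. At $\kappa=1$ it
guarantees no key, whereas half of the fuzzy min-entropy can be extracted, and
no more.

\section{Conclusion}
For binary identifiers with large fuzzy min-entropy per tolerated error, we
determined the distribution-free capacity regions under noisy enrollment, and
the key capacity to within a factor $1\pm\varepsilon$ under noiseless
enrollment. Two questions remain open. We have not closed the gap between the
cutoffs $(1-\varepsilon)c$ and $c$. We have also not evaluated $A_\varepsilon$,
so the achievability results concern small error rates and certify no particular
device. For given parameters, Lemma~\ref{lem:seq} reduces the conclusion of
Theorem~\ref{th:mgl} to a sufficient condition on channels with a single input
bit, which may help in treating moderate error rates.

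\appendices
\section{Elementary Facts}
\begin{Lemma}\label{lem:facts}
\begin{enumerate}
\item[(a)] For $\gamma\in(0,1/2)$, the function $s(q)=I_\gamma'(q)/h'(q)$ is
strictly increasing on $(0,1/2)$, with limit $(1-2\gamma)^2$ at $1/2$. Hence
$I_\gamma(q)/h(q)$ is increasing there and at most $(1-2\gamma)^2$.
\item[(b)] Let $0<\tau_1<\theta_1<1/2$. The functions $I_\gamma(\tau_1)$ and
$I_\gamma(\theta_1)-I_\gamma(\tau_1)$ decrease strictly to $0$ as $\gamma$
increases from $0$ to $1/2$. The second is a concave function of the first.
\item[(c)] We have
\begin{equation}\label{eq:B}
(1-\tau/\theta)\,h'(\theta)\le c/\theta\le(1-\tau/\theta)\,h(\theta)/\theta.
\end{equation}
If $c/\tau\to\infty$, then $\tau\to0$. If also $\theta\to0$, then
$c/\theta\to\infty$.
\end{enumerate}
\end{Lemma}
\begin{proof}
If $b_k>0$ and $a_k/b_k$ is strictly decreasing, then
$\sum a_kz^k/\sum b_kz^k$ is strictly decreasing for $z>0$ within the radius of
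convergence \cite{bk}.

Part (a) is the convexity statement of \cite{wz}. It follows from
$s(q)=\rho\artanh(\rho z)/\artanh z$, where $\rho=1-2\gamma$ and $z=1-2q$.

For (b), write
\[
I_\gamma(q)=\sum_{k\ge1}\frac{1-(1-2q)^{2k}}{2k(2k-1)}\,v^k,
\qquad v=(1-2\gamma)^2 .
\]
Monotonicity is immediate. For $0<x<y<1$, the ratio $(1-x^k)/(1-y^k)$ is
proportional to $\sum_{i<k}x^i/\sum_{i<k}y^i$, so it decreases in $k$. Thus the
ratio of the $v$-derivatives of $I_\gamma(\theta_1)$ and $I_\gamma(\tau_1)$
decreases in $v$, which gives concavity.

Inequality \eqref{eq:B} follows from $c=h(\theta)-h(\tau)$ and concavity of $h$.
Since $c<\log2$, the condition $c/\tau\to\infty$ forces $\tau\to0$. If
$\theta\le2\tau$, then $c/\theta\ge c/(2\tau)$. Otherwise
$c/\theta\ge h'(\theta)/2$.
\end{proof}

\section{Proof of Theorem~\ref{th:region}}\label{app:region}
\subsection{Converse Part}
Triples with $R_S=0$ lie in the outer regions, by taking $\beta=1/2$. Fix an
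achievable triple with $R_S>0$ and a sequence of schemes with
$\delta=\delta_n\to0$. A CS scheme is also a GS scheme, so the argument covers
both models. In this subsection $X^n$ is uniform.

The first lemma uses helper data to discard candidates for the identifier, an
idea that also underlies the attacks in \cite{frs}.

\begin{Lemma}\label{lem:list}
We have $\log M_S=O(n)$. There is a function $J'$ of $(X^n,J,\Omega)$ with
$\Pr\{J'\ne J\}\to0$ and
\begin{equation}\label{eq:list}
\log M_S+I(X^n;J'|\Omega)\le nc+o(n).
\end{equation}
\end{Lemma}
\begin{proof}
Draw $K=\lceil me^{nc}\rceil$ independent uniform strings. The probability that
some ball of radius $n\tau$ contains more than $m$ of them is at most
$2^n(Ke^{-n(\log2-h(\tau))})^{m+1}$. This vanishes for a large fixed integer
$m$. For every other list, a uniformly chosen entry is admissible with constant
$Z$. Let $X^n$ be that entry. It is uniform on $\{0,1\}^n$, and \eqref{eq:sec}
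holds up to $o(1)$ with the list as side information.

By \eqref{eq:rel}, decoding all $K$ entries yields a set that contains $S$ with
probability $1-o(1)$. Secrecy then gives $M_S\le2K$ for large $n$.

Put $\Lambda=nK/M_S\ge1$. Call $x^n$ \emph{plausible} if
$P_{J|X^n\Omega}(J|x^n,\Omega)>\Lambda P_{J|\Omega}(J|\Omega)$. Every entry
other than the chosen one is uniform and independent of $(J,\Omega)$. By
Markov's inequality, it is plausible with probability at most $1/\Lambda$.
Decoding only the plausible entries therefore yields a set of expected size at
most $1+M_S/n$. By secrecy, this set contains $S$ with probability at most
$1/M_S+1/n+o(1)=o(1)$. By \eqref{eq:rel}, $X^n$ is plausible with probability
$o(1)$.

Set $J'=\bot$ if $X^n$ is plausible, and $J'=J$ otherwise. The likelihood ratio
of $P_{J'|X^n\Omega}$ to the distribution
$(\Lambda P_{J|\Omega}+\mathbf 1_\bot)/(\Lambda+1)$ is at most $\Lambda+1$.
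Hence $I(X^n;J'|\Omega)\le\log(2\Lambda)$, which proves \eqref{eq:list}.
\end{proof}

The next lemma is the usual converse for degraded binary sources (cf.\
\cite{cb,gksc}).

\begin{Lemma}\label{lem:iid}
Let $W^n$ be uniform on $\{0,1\}^n$, and let $M-W^n-Y^n-Z^n$ be a Markov chain.
Suppose that its last two links are memoryless BSCs, with crossover
probabilities $\tau_1$ from $W$ to $Y$ and $\theta_1$ from $W$ to $Z$, where
$0<\tau_1<\theta_1<1/2$. Then for some $\gamma\in[0,1/2]$,
\[
I(M;Y^n|Z^n)\le n\big(I_\gamma(\theta_1)-I_\gamma(\tau_1)\big),\qquad
I(M;W^n|Y^n)\ge nI_\gamma(\tau_1).
\]
\end{Lemma}
\begin{proof}
Let $V_t=(M,Y^{t-1},Z^{t-1},Z_{t+1}^n)$, so that $V_t-W_t-Y_t-Z_t$. Let
$\gamma_t$ be the smaller of the two posterior probabilities of $W_t$ given
$V_t$. The chain rule and independence across coordinates give
\begin{align*}
I(M;Y^n|Z^n)&=\sum_tI(V_t;Y_t|Z_t)
=\sum_t\E\big[I_{\gamma_t}(\theta_1)-I_{\gamma_t}(\tau_1)\big],\\
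I(M;W^n|Y^n)&=I(M;W^n|Y^n,Z^n)\ge\sum_tI(V_t;W_t|Y_t)
=\sum_t\E I_{\gamma_t}(\tau_1).
\end{align*}
Apply Lemma~\ref{lem:facts}(b) and Jensen's inequality.
\end{proof}

Fix $0<\tau'<\tau$ and $\theta<\theta''<\theta'<1/2$. Generate $X^n-Y^n-Z^n$ by
BSCs, with crossover probabilities $\tau'$ from $X$ to $Y$ and $\theta'$ from $X$
to $Z$. The event $d_H(X^n,Z^n)\ge n\theta''$ fails with exponentially small
probability. Conditioned on it, every value of $X^n$ has probability at most
$2e^{-nh(\theta'')}$ given $Z^n$. A ball has at most $e^{nh(\tau)}$ points, so
the conditioned pair is admissible for large $n$. Thus \eqref{eq:sec} holds for
the unconditioned pair up to $o(1)$. So does \eqref{eq:priv} up to $o(n)$, by
continuity of conditional entropy and $\log M_J=O(n)$. Moreover,
$d_H(X^n,Y^n)\le n\tau$ with probability $1-o(1)$.

For $\bar J\in\{J,J'\}$, put $M=(\Omega,\bar J,S)$. Secrecy and Fano's
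inequality give $H(S|\bar J,\Omega,Z^n)\ge\log M_S-o(n)$ and
$H(S|\bar J,\Omega,Y^n)=o(n)$. Therefore
\begin{equation}
\log M_S\le I(S;Y^n|\bar J,\Omega,Z^n)+o(n)\le I(M;Y^n|Z^n)+o(n).
\end{equation}
The seed is independent of the source. Using this, Fano's inequality, and the
Markov chain $M-X^n-Y^n-Z^n$, we obtain
\begin{align}
I(\Omega,J,S;\tilde X^n|Y^n)&\le\log M_J+o(n),\label{eq:c1}\\
I(\Omega,J,S;X^n|Y^n)&\le I(X^n;J|\Omega,Z^n)+o(n)\le nR_L+o(n),\label{eq:c2}\\
I(\Omega,J',S;X^n|Y^n)&\le I(X^n;J'|\Omega)+o(n)\le n(c-R_S)+o(n).\label{eq:c3}
\end{align}
Apply Lemma~\ref{lem:iid} to \eqref{eq:c1} with $W^n=\tilde X^n$ and crossover
probabilities $p*\tau'$ and $p*\theta'$. Apply it to \eqref{eq:c2} and
\eqref{eq:c3} with $W^n=X^n$. Let $n\to\infty$, then $\tau'\to\tau$ and
$\theta'\to\theta$, passing to convergent subsequences. Write
$\Psi(\gamma)=I_\gamma(\theta)-I_\gamma(\tau)$. We obtain
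$\gamma_1,\gamma_2,\gamma_3\in[0,1/2]$ with
\begin{gather*}
R_S\le\min\{\Psi(\gamma_1*p),\Psi(\gamma_2),\Psi(\gamma_3)\},\\
R_J\ge I_{\gamma_1}(p*\tau),\qquad R_L\ge I_{\gamma_2}(\tau),\qquad
c-R_S\ge I_{\gamma_3}(\tau).
\end{gather*}
Choose $\beta\in[\gamma_1,1/2]$ with $\Psi(\beta*p)=R_S$. By
Lemma~\ref{lem:facts}(b), $\gamma_2,\gamma_3\le\beta*p$. Hence
\eqref{eq:region} holds and
$I_{\beta*p}(\theta)=R_S+I_{\beta*p}(\tau)\le c$.

In the CS model, $(S,\Omega)$ is independent of $(\tilde X^n,Y^n)$. Thus
\[
\log M_J\ge I(J;S|\Omega,Y^n)+I(J;\tilde X^n|S,\Omega,Y^n)
\ge\log M_S+I(\Omega,J,S;\tilde X^n|Y^n)-o(n).
\]
Using this in place of \eqref{eq:c1} replaces $R_J$ by $R_J-R_S$. \qed

\subsection{Achievability Part}
We use the leftover hash lemma \cite{dors} in the following form. Suppose that
$\Pr\{P_{U^n|Z}(U^n|Z)>e^{-k}\}\le\delta$, and let $\mathbf H$ be an independent
uniform $m\times n$ binary matrix. Then $\mathbf HU^n$ is within
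$2\delta+\sqrt{2^me^{-k}}$ in total variation of being uniform and independent
of $(\mathbf H,Z)$. If a fixed $m'$-bit function of $U^n$ is also disclosed, the
same holds with $m+m'$ in place of $m$ in the bound.

Fix $\beta<1/2$ such that $\gamma=\beta*p$ satisfies
$I_\gamma(\theta)\le(1-\varepsilon)c$. This forces $\gamma>0$. For small
$\eta>0$, choose integers $m_0,m_1,m_2\ge0$ such that, up to rounding,
\begin{gather*}
m_0\log2=n(h(\beta)-\eta)^+,\qquad
(m_0+m_1)\log2=n(h(\gamma*\tau)+\eta),\\
m_2\log2=n(\Psi(\gamma)-3\eta).
\end{gather*}
Let $\mathbf H$ be uniform with $m_0+m_1+m_2$ rows. In an ideal experiment,
$U^n$ is the output of a BSC$(\beta)$ with input $\tilde X^n$, and
$\mathbf HU^n=(J_0,J,S)$, in blocks of $m_0$, $m_1$, and $m_2$ bits.

Following \cite{yag}, the actual scheme uses the seed $\Omega=(\mathbf H,J_0)$
with $J_0$ uniform and independent of $\mathbf H$. The encoder draws $U^n$ from
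its ideal conditional distribution given $(\tilde X^n,\mathbf H,J_0)$, and
arbitrarily if that is undefined. For each value of $\tilde X^n$, the hash lemma
shows that the ideal $(\mathbf H,J_0)$ is exponentially close to uniform. The two
experiments are therefore exponentially close, uniformly over sources, and we
analyze the ideal one.

\emph{Analysis of Error Probability:} Given $x^n$ and $y^n$, the distance
$d_H(U^n,y^n)$ is a sum of independent bits with mean at most $n(\gamma*\tau)$.
Except with exponentially small probability, $U^n$ lies in a ball around $y^n$
with at most $e^{n(h(\gamma*\tau)+\eta/2)}$ points. The decoder searches this
ball for a string that hashes to $(J_0,J)$, and computes $S$ from it. A wrong
string qualifies with probability $O(e^{-n\eta/2})$.

\emph{Analysis of Secrecy:} The hash has length
$n(h(\gamma*\theta)-2\eta)+O(1)$ nats. By Theorem~\ref{th:mgl} and the hash
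lemma, $(J_0,J,S)$ is exponentially close to uniform given $(\mathbf H,Z)$.

\emph{Analysis of Storage and Privacy-Leakage Rates:} The storage rate is at most
$h(\gamma*\tau)-h(\beta)+2\eta+o(1)$. Let
$m=\lfloor n(h(\gamma)-\eta)/\log2\rfloor$. With $m_0$ rounded down, we have
$m_0\le m\le m_0+m_1$. For each value of $X^n$, the first $m$ hash bits are
exponentially close to uniform given $\mathbf H$. Hence
$H(J|\Omega,X^n,Z)\ge(m-m_0)\log2-o(1)$, and
\[
I(X^n;J|\Omega,Z)\le(m_0+m_1-m)\log2+o(1)
\le n(I_\gamma(\tau)+2\eta)+O(1).
\]
Letting $\eta\to0$ proves the GS inclusion.

For the CS model, shorten the generated key to the desired rate, use it as a
one-time pad for the chosen key, and append the result to $J$. This adds $R_S$
to the storage rate and at most doubles \eqref{eq:sec}. The appended string is
independent of $(X^n,Z,\Omega,J)$, so the privacy leakage is unchanged. \qed

\section{Proof of Theorem~\ref{th:mgl}}
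Fix $\gamma$, and write $I=I_\gamma$, $a=I(\theta)$, and $\lambda=\log(1/\tau)$.
We show that a source with $I(X^n;U^n)$ noticeably below $na$ can be described
to within $n\tau$ errors at a rate below $c$, with probability bounded away from
zero. Such a source has a heavy ball.

Let $X\sim\Bern(q)$, and let $U$ be the output of a BSC$(\gamma)$ with input
$X$. A channel from $X$ to $T$ \emph{dominates at $q$} if $I(V;T)\ge I(V;U)$
whenever $V-X-(T,U)$. This is the less noisy condition for one input
distribution.

\begin{Definition}
A \emph{description rule} assigns to each $q\in[0,1/2]$ a finite-output channel
that dominates at $q$, and an estimate of $X$ from its output. Let $r(q)=I(X;T)$,
and let $d(q)$ be the error probability of the estimate. The rule is
\emph{efficient} if there are $\kappa_0,\kappa_1>0$ such that for all
$q\in[0,1/2]$,
\begin{align}
r(q)&\le c+\kappa_0(I(q)-a),\label{eq:r0}\\
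r(q)+\lambda(d(q)-\tau)&\le c+\kappa_1(I(q)-a).\label{eq:r1}
\end{align}
\end{Definition}

\begin{Lemma}\label{lem:seq}
Suppose that an efficient rule exists. For every $\eta\in(0,a)$ there is
$\zeta>0$ such that, for all large $n$, every distribution $P$ of $X^n$ with
$I(X^n;U^n)\le n(a-\eta)$ satisfies $F(P)\ge e^{-n(c-\zeta)}$.
\end{Lemma}

\begin{Lemma}\label{lem:rule}
For every $\varepsilon\in(0,1)$ there is a finite $A_\varepsilon$ such that an
efficient rule exists whenever $c\ge A_\varepsilon\tau$, $\gamma\in(0,1/2)$, and
$a\le(1-\varepsilon)c$.
\end{Lemma}

These lemmas imply the theorem as follows. We may assume $\eta<a$. For any $P$,
let $\mathcal B$ be the set of $x^n$ with
$D(P_{U^n|X^n=x^n}\|P_{U^n})\le n(a-\eta/2)$. If $P(\mathcal B)>0$, the mutual
information under $P(\cdot|\mathcal B)$ is at most the average of these
divergences. Lemma~\ref{lem:seq} gives
\[
e^{-n(c-\zeta)}\le F(P(\cdot|\mathcal B))\le F(P)/P(\mathcal B).
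\]
Given $X^n=x^n\notin\mathcal B$, the variable $-\log P_{U^n}(U^n)$ has mean
greater than $n(h(\theta*\gamma)-\eta/2)$. Changing one of the independent bits
$U_t$ changes it by at most $h'(\gamma)$. By McDiarmid's inequality,
\[
\Pr\big\{P_{U^n}(U^n)>e^{-n(h(\theta*\gamma)-\eta)}\big\}
\le e^{n(c-\zeta)}F(P)+e^{-n\eta^2/(2h'(\gamma)^2)}.
\]
Apply this to $P_{X^n|Z=z}$, average using \eqref{eq:adm}, and decrease $\zeta$.
\qed

\subsection{Proof of Lemma~\ref{lem:seq}}
Put $\kappa=\min\{\kappa_0,\kappa_1\}$, and choose $\zeta\in(0,1)$ with
$(5+\lambda)\zeta\le\kappa\eta/2$.

\emph{Construction of the Description:} We generate $O_1,\dots,O_n$ in order,
using randomness independent of $(X^n,U^n)$. Let $q_t$ be the smaller of the two
posterior probabilities of $X_t$ given $O^{t-1}$. Apply the channel assigned to
$q_t$ to $X_t$, exchanging the labels $0$ and $1$ if $1$ is the more likely value.
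Call the output $T_t$ and the estimate $\hat X_t$. Draw an independent
$\xi_t\sim\Bern(\zeta)$, and put $O_t=(T_t,\xi_t,\xi_tX_t)$. Revealing a few
random symbols is a familiar way to obtain concentration \cite{mont}.

\emph{Comparison With the Noise:} Let $\Gamma_t=I(X^n;U_t^n|O^{t-1})$, with
$\Gamma_{n+1}=0$. Then
\[
\Gamma_t=\E I(q_t)+I(X^n;U_{t+1}^n|O^{t-1},U_t).
\]
Each $W\in\{U_t,O_t\}$ is independent of $U_{t+1}^n$ given $(X^n,O^{t-1})$, so
\[
I(X^n;U_{t+1}^n|O^{t-1},W)
=I(X^n;U_{t+1}^n|O^{t-1})-I(W;U_{t+1}^n|O^{t-1}).
\]
Given $O^{t-1}$, we have the Markov chain $U_{t+1}^n-X_t-(U_t,O_t)$. By
domination, the subtracted term is at least as large for $O_t$ as for $U_t$.
Hence $\Gamma_t\ge\E I(q_t)+\Gamma_{t+1}$, and
\[
\E\sum_tI(q_t)\le\Gamma_1\le n(a-\eta).
\]
By Markov's inequality, the event
$\mathcal E=\{\sum_tI(q_t)\le n(a-\eta/2)\}$ has probability at least
$\eta/(2a)$. Put $R=\sum_tr(q_t)$ and $\Delta=\sum_td(q_t)$. These sums,
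$\hat X^n$, and $\mathcal E$ are determined by $O^n$. On $\mathcal E$, summing
\eqref{eq:r0} and \eqref{eq:r1} over $t$ gives
\begin{equation}\label{eq:onE}
R+\lambda(\Delta-n\tau)^+\le n(c-\kappa\eta/2).
\end{equation}

\emph{Concentration:} Let $g_t$ be a function of $(O^{t-1},X_t,T_t)$ with
uniformly bounded second moment, and let $\bar g_t=\E[g_t|O^{t-1}]$. Write
\[
g_t-\bar g_t=g_t(1-\xi_t/\zeta)+(g_t\xi_t/\zeta-\bar g_t).
\]
The first terms are martingale differences for the filtration generated by
$(X^n,O^t)$. The second are martingale differences for the filtration generated
by $O^t$, because $g_t\xi_t$ is a function of $O^t$. Thus
$\sum_t(g_t-\bar g_t)$ has second moment $O(n)$.

Apply this to $\mathbf 1\{\hat X_t\ne X_t\}$ and to
\[
i_t=\log\frac{P(T_t|X_t,O^{t-1})}{P(T_t|O^{t-1})}
=\log\frac{P(X_t|T_t,O^{t-1})}{P(X_t|O^{t-1})}.
\]
Their conditional means are $d(q_t)$ and $r(q_t)$. The second moment of $i_t$ is
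bounded because $X_t$ is binary and $x\log^2x$ is bounded on $[0,1]$. By
Chebyshev's inequality, for large $n$ there is probability at least $\eta/(3a)$
that $\mathcal E$ occurs together with
\begin{equation}\label{eq:conc}
\sum_ti_t\le R+\zeta n,\qquad d_H(X^n,\hat X^n)\le\Delta+\zeta n,\qquad
\sum_t\xi_t\le2\zeta n.
\end{equation}

\emph{Existence of a Heavy Ball:} Let $t_0=\lfloor n\tau\rfloor$. For every
$v^n$ and $m\ge0$,
\begin{equation}\label{eq:cover}
P\{x^n:d_H(x^n,v^n)\le m\}\le(n+1)e^{\lambda(m-t_0)^+}F(P).
\end{equation}
To see this, take $j>t_0$ and flip a uniformly random set of $j-t_0$ positions
of $v^n$. A given string at distance $j$ from $v^n$ is within $t_0$ of the
result with probability $\prod_{i=0}^{j-t_0-1}(j-i)/(n-i)\ge\tau^{j-t_0}$. The
sphere of radius $j$ thus has mass at most $\tau^{-(j-t_0)}F(P)$. Summing over
$j$ and adding the ball of radius $t_0$ gives \eqref{eq:cover}.

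On the support of $O^n$, define
$Q(O^n)=\prod_tP(T_t|O^{t-1})P(\xi_t)2^{-\xi_t}$. Its total mass is at most one,
and
\[
P(O^n|X^n)=Q(O^n)\,e^{\sum_ti_t}\,2^{\sum_t\xi_t}.
\]
Combining this with \eqref{eq:onE}--\eqref{eq:cover}, we find
\begin{align*}
\frac{\eta}{3a}
&\le\sum_{o^n\in\mathcal E}Q(o^n)\,e^{R+3\zeta n}\,
P\{x^n:d_H(x^n,\hat x^n)\le\Delta+\zeta n\}\\
&\le(n+1)e^{\lambda}e^{n(c-\kappa\eta/2+(3+\lambda)\zeta)}F(P)
\le(n+1)e^{\lambda}e^{n(c-2\zeta)}F(P).
\end{align*}
All estimates are uniform in $P$, so the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:rule}}
Consider a binary-input channel with mutual information $\Phi(q)$. For $0<q<1$,
the divergence between its outputs under the inputs $\Bern(x)$ and $\Bern(q)$ is
\[
D_\Phi(x\|q)=\Phi(q)+\Phi'(q)(x-q)-\Phi(x).
\]
The channel dominates at $q$ if $D_\Phi(x\|q)\ge D_I(x\|q)$ for all $x\in[0,1]$,
as is seen by averaging over the posterior given $V$. At $q=0$, domination is
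trivial. For $0<q<1/2$, Lemma~\ref{lem:facts}(a) and symmetry show that
$I-s(q)h$ attains its minimum over $[0,1]$ at $q$. Hence
$D_I(x\|q)\le s(q)D_h(x\|q)$ (cf.\ \cite{ag}), and
\begin{equation}\label{eq:eras}
\text{an erasure channel that reveals $X$ with probability at least $s(q)$
dominates at $q$.}
\end{equation}

If the lemma fails for some $\varepsilon$, there is a sequence of parameters with
$c/\tau\to\infty$ and $a\le(1-\varepsilon)c$ for which no efficient rule exists.
Then $\tau\to0$. Pass to a subsequence with $\theta\to\theta_*$ and
$\gamma\to\gamma_*$. We construct efficient rules for all sufficiently late
terms. Every estimate below refers to such terms.

\medskip
\emph{Case 1: $\theta_*>0$.} Here $c\to h(\theta_*)$, so $a\le(1-\varepsilon)c$
forces $\gamma_*>0$. Put $\kappa_0=\kappa_1=1/s(\theta)$ and
\[
G(q)=h(\theta)-h(q)+\kappa_0(I(q)-a)
=\int_q^\theta h'(x)\Big(1-\frac{s(x)}{s(\theta)}\Big)dx\ge0 .
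\]

For $q\ge\theta/2$, use the binary-output channel whose two posteriors are $\tau$
and $1-\tau$. The posteriors of the BSC lie in $[q\gamma,1-\gamma]$, which is
contained in $[\tau,1-\tau]$. The BSC is therefore a degraded version of this
channel. We have $r(q)=h(q)-h(\tau)$ and $d(q)=\tau$, so \eqref{eq:r0} and
\eqref{eq:r1} both reduce to $G(q)\ge0$.

For $q<\theta/2$, reveal $X$. Both inequalities then follow from
$G(q)\ge h(\tau)$. Now $G(q)\ge G(\theta/2)$, and $G(\theta/2)$ has a positive
limit. Indeed, $s(x)/s(\theta)$ converges to a strictly increasing function that
equals one at $\theta_*$. If $\gamma_*=1/2$, this function is proportional to
$(1-2x)/\artanh(1-2x)$. Since $h(\tau)\to0$, the rule is efficient.

\medskip
\emph{Case 2: $\theta_*=0$.} Write $L=\log(1/\theta)$, $B=c/\theta$, and
$D=I'(0)=(1-2\gamma)h'(\gamma)$. By Lemma~\ref{lem:facts}(c), $B\to\infty$ and
$B\le L+1$.

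\emph{Step 1: Estimates for the BSC.} Since $h'(\gamma)\ge2(1-2\gamma)$, we have
$-I''\le(1-2\gamma)^2/(\gamma(1-\gamma))\le D/\gamma$. Thus
\begin{equation}\label{eq:lin}
D(1-q/\gamma)\le I'(q)\le I(q)/q\le D.
\end{equation}
If $\gamma<\theta^{1-\varepsilon/2}$, then
\[
a/\theta\ge I'(\theta)=(1-2\gamma)h'(\theta*\gamma)\ge(1-\varepsilon/2-o(1))L,
\]
which contradicts $a/\theta\le(1-\varepsilon)B$. Hence
$\gamma\ge\theta^{1-\varepsilon/2}$, and \eqref{eq:lin} gives
\begin{equation}\label{eq:D}
I'(\theta)=(1-o(1))D,\qquad D\le(1-\varepsilon+o(1))B.
\end{equation}
Set $q_0=e^4\theta$ and $q_1=e^{-(1-\varepsilon/4)B}$, so that $q_0<q_1\to0$.
The formula for $D$ gives $\log(1/\gamma)\le D+2$. Since
$1-\varepsilon<(1-\varepsilon/2)(1-\varepsilon/4)$, it follows from
\eqref{eq:D} that
\begin{equation}\label{eq:small}
q/\gamma\le q^{\varepsilon/2}\qquad(0\le q\le q_1).
\end{equation}

\emph{Step 2: A Fixed Test Channel.} Take the rate-distortion test channel of
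$\Bern(\theta)$ at distortion $\tau$. Its transition probabilities are
\[
\sigma=P_{T|X}(1|1)=\frac{(\theta-\tau)(1-\tau)}{\theta(1-2\tau)},\qquad
\alpha=P_{T|X}(1|0)=\frac{(\theta-\tau)\tau}{(1-\theta)(1-2\tau)}.
\]
We have $\alpha=O(\sigma\theta^2)$. By \eqref{eq:B}, $B=\sigma(L+O(1))$, so
$\sigma\ge1/L$. Put $y(q)=\alpha+(\sigma-\alpha)q$. With the estimate $T$, the
rate and error probability at input $\Bern(q)$ are
\[
\Phi(q)=h(y(q))-(1-q)h(\alpha)-qh(\sigma)\quad\text{and}\quad\alpha+\mu q,
\]
where $\mu=1-\sigma-\alpha\in(0,\tau/\theta]$. At $q=\theta$, they equal $c$ and
$\tau$. From $\Phi'(q)=(\sigma-\alpha)h'(y(q))+h(\alpha)-h(\sigma)$ and
$h(\sigma)\le\sigma\log(e/\sigma)$, we get
\begin{equation}\label{eq:slope}
\Phi'(\theta)\ge\sigma(L-2),\qquad\Phi'(q)\ge\sigma(L-6)\quad(q\le q_0).
\end{equation}
Concavity gives $\Phi'(\theta)\le B$, so $\Phi'(\theta)=(1-o(1))B$. Define
\[
\kappa_0=\frac{\Phi'(\theta)}{I'(\theta)},\qquad
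\kappa_1=\frac{\Phi'(\theta)+\lambda\mu}{I'(\theta)}.
\]
We have $\lambda\mu\le(\tau/\theta)(L+\log(\theta/\tau))\le L+1$. With
\eqref{eq:D}, this yields
\[
1+\varepsilon\le\kappa_0\le\kappa_1\le3L/D.
\]

\emph{Step 3: The Range $q\le q_0$.} Use the test channel of Step~2. On this
interval,
\begin{equation}\label{eq:curv}
-\Phi''(q)=\frac{(\sigma-\alpha)^2}{y(q)(1-y(q))}\ge\frac1{2e^4\theta L}
>\frac{3L}{\theta^{1-\varepsilon/2}}\ge-\kappa_1I''(q).
\end{equation}
Hence $\Phi-\kappa_0I$ and $\Phi+\lambda\mu q-\kappa_1I$ are concave there. Both
are stationary at $\theta$, which proves \eqref{eq:r0} and \eqref{eq:r1}.

To check domination at $q>0$, put $f(x)=D_\Phi(x\|q)-D_I(x\|q)$. Then
$f(q)=f'(q)=0$ and $f''=I''-\Phi''$. The functions $-1/\Phi''$ and $-1/I''$ are
positive quadratics on $[0,1]$ with the same leading coefficient, so $f''$
changes sign at most once. It is positive on $[0,q_0]$ by \eqref{eq:curv}. Thus
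$f$ is convex and nonnegative on an initial interval containing $q$, and concave
afterwards. It suffices to check that $f(1)\ge0$. By \eqref{eq:D} and
\eqref{eq:slope},
\[
D_\Phi(1\|q)\ge(1-q)\Phi'(q)\ge(1-o(1))B>D\ge I(q)+(1-q)I'(q)=D_I(1\|q).
\]

\emph{Step 4: The Range $q>q_0$.} At $q=0$, the inequalities of Step~3 give
$\kappa_0a\le c$ and $\kappa_1a\le c+\lambda\tau$. It therefore suffices to find
a dominating channel with
\begin{equation}\label{eq:goal}
r(q)\le\kappa_0I(q),\qquad d(q)\le\mu I(q)/I'(\theta).
\end{equation}
Reveal $X$ with probability $\omega=\min\{1,\kappa_0I(q)/h(q)\}$, and estimate
$0$ after an erasure. Then $r(q)=\omega h(q)$ and $d(q)=(1-\omega)q$. The first
inequality in \eqref{eq:goal} holds, and if $\omega=1$ nothing remains to be
shown.

By \eqref{eq:lin} and \eqref{eq:small},
$\kappa_0I(q_1)/h(q_1)\to1/(1-\varepsilon/4)>1$. Since $I/h$ is increasing,
$\omega<1$ implies $q<q_1$. For such $q$, we have $qh'(q)/h(q)\to1$ uniformly,
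and so
\[
\omega\ge(1+\varepsilon)qI'(q)/h(q)\ge s(q).
\]
Domination follows from \eqref{eq:eras}.

Finally, put $\ell=\log(1/q)\le L-4$ and $w=I(q)/(qI'(\theta))$. By
\eqref{eq:lin} and \eqref{eq:small}, $w\ge1-q^{\varepsilon/2}$. Since
$\omega=wq\Phi'(\theta)/h(q)$, the second inequality in \eqref{eq:goal} is
equivalent to
\[
w\big(\mu+q\Phi'(\theta)/h(q)\big)\ge1.
\]
Using \eqref{eq:slope}, $h(q)\le q(\ell+1)$, $\sigma\ge1/L$, and $\alpha\le q$,
\[
\mu+\frac{q\Phi'(\theta)}{h(q)}\ge1+\sigma\,\frac{L-\ell-3}{\ell+1}-\alpha
\ge1+\frac1{(\ell+4)^2}-q.
\]
For all sufficiently small $q$,
$(1-q^{\varepsilon/2})(1+(\ell+4)^{-2}-q)\ge1$. As $q<q_1\to0$, this proves
\eqref{eq:goal}, and the rule is efficient. \qed

\section{Proofs of the Corollaries}
\subsection{Proof of Corollary~\ref{cor:noisy}}
Fix $p>0$, let $c/\tau\to\infty$, and pass to a subsequence on which $\theta$
converges. If $\theta\to0$, then $I_p(\theta)\le\theta I_p'(0)=o(c)$ by
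Lemma~\ref{lem:facts}(c). Otherwise $c/h(\theta)\to1$, and
$I_p(\theta)\le(1-2p)^2h(\theta)$ by Lemma~\ref{lem:facts}(a). With
$\varepsilon=2p(1-p)$, we therefore have
$I_{\beta*p}(\theta)\le I_p(\theta)\le(1-\varepsilon)c$ for every $\beta$ once
$c/\tau$ is large. Both cutoffs in Theorem~\ref{th:region} are then inactive.
\qed

\subsection{Proof of Corollary~\ref{cor:key}}
Choose $\gamma$ with $I_\gamma(\theta)=(1-\varepsilon)c$. By
Lemma~\ref{lem:facts}(b), the ratio $I_\gamma(\tau)/I_\gamma(\theta)$ is at most
its value $h(\tau)/h(\theta)$ at $\gamma=0$. Theorem~\ref{th:region} gives
\[
C_S\ge I_\gamma(\theta)-I_\gamma(\tau)\ge(1-\varepsilon)c^2/h(\theta).
\]
Conversely, concavity in $q$ gives
$I_\beta(\tau)\ge(\tau/\theta)I_\beta(\theta)$ for every $\beta$, so
$C_S\le c(1-\tau/\theta)$. As $c/\tau\to\infty$, we have
$(1-\tau/\theta)h(\theta)/c\to1$. This follows from \eqref{eq:B} when
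$\theta\to0$, and from $\tau\to0$ when $\theta$ is bounded away from zero. The
upper estimate follows.

For the polynomial-time scheme, increase $\gamma$ slightly to make it rational.
The seed consists of a random permutation of the coordinates and a random binary
matrix. The encoder adds $\Bern(\gamma)$ noise to $X^n$, permutes the result,
publishes its syndrome, and hashes it to obtain the key.

For the syndrome, use a linear concatenated code \cite{forney}. Such codes have
redundancy at most $n(h(\gamma*\tau)+\eta)$ nats and can be constructed and
decoded in polynomial time. They recover an i.i.d.\ $\Bern(\nu)$ error pattern
except with exponentially small probability, uniformly in $\nu\le\gamma*\tau$.
If $d_H(x^n,y^n)=n\tau_0\le n\tau$, the permuted difference $x^n\oplus y^n$ is
distributed as an i.i.d.\ $\Bern(\tau_0)$ string conditioned on having weight
$n\tau_0$. That event has probability at least $1/(n+1)$, so the error
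probability remains exponentially small. By Theorem~\ref{th:mgl} and the hash
lemma, a key of rate $h(\gamma*\theta)-h(\gamma*\tau)-3\eta$ is secret. A
one-time pad gives the CS scheme. \qed

\end{document}
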